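\documentclass[11pt]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Local Coresets for Arbitrary Convex Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum $F$ of $n$ nonnegative convex losses on $\R^d$ need not be well approximated by any small weighted subsample. Raj, Musco, and Mackey proposed to approximate it only on a ball, and gave sampling probabilities for smooth losses of linear predictors. We determine how large the ball and how small the sample can be for \emph{arbitrary} convex summands and \emph{any} norm. The answer depends only on the growth of the sum. If $F$ grows at most linearly out to radius $\tilde O(\sqrt d/\epsilon)\cdot r$, then $\tilde O(d/\epsilon^2)$ importance samples approximate it on the ball of radius $r$. The sample size is optimal in $d$ for every polynomial growth rate, and the ratio of radii is optimal in both $d$ and $\epsilon$, up to logarithmic factors. For Euclidean balls, quadratic growth suffices, and the probabilities can be computed from polylogarithmically many values of each summand.

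The sharp local radius also settles a global problem. Sums of norms are known to have sparsifiers of nearly linear size. We show that for every $p\ge1$ the optimal size for sums of $p$-th powers of norms is $\tilde\Theta(d^{(p+1)/2})$.
\end{abstract}

\section{Introduction}

We study finite sums whose terms are assumed only to be convex and nonnegative.

\begin{definition}[Convex Finite Sum]\label{def:fs}
Let $f_1,\dots,f_n:\R^d\to[0,\infty)$ be convex and let $F=\sum_{i=1}^n f_i$. Fix a center $y\in\R^d$ and a norm $\|\cdot\|$, and write $B(r,y)=\{x:\|x-y\|\le r\}$. The \emph{growth function} of $F$ is
\[ M(r)=\max_{x\in B(r,y)}F(x). \]
\end{definition}

This covers generalized linear models, support vector machines, multiclass and structured prediction losses, and sums of norms. A regularizer can be kept exactly, so we leave it out of the notation.

\subsection{Local Approximation via Subsampling}

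\begin{definition}[Subsampled Sum]\label{def:sub}
For a distribution $P=(p_1,\dots,p_n)$ and independent draws $i_1,\dots,i_m$ from $P$, let
\[ F^{(P,m)}(x)=\frac1m\sum_{j=1}^m\frac{f_{i_j}(x)}{p_{i_j}}. \]
\end{definition}

No small sample can approximate every convex sum to relative error on all of $\R^d$. Even for logistic regression, almost linearly many terms may be required \cite{MSSW}. Raj, Musco, and Mackey \cite{RMM} observed that proximal point and trust region methods need less: it suffices that $F^{(P,m)}$ be accurate on a ball around the current iterate. We call such a sample a \emph{local coreset}.

We measure its error against a bound $V\ge M(4r)$ on the nearby values of $F$, and ask that
\begin{equation}\label{eq:goal}
|F^{(P,m)}(x)-F(x)|\le\epsilon V\qquad\text{for all }x\in B(r,y).
\end{equation}
This becomes a relative error guarantee for proximal functions and for homogeneous sums (Section~\ref{sec:apps}).

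\subsection{Importance Sampling via Local Sensitivity}

The sensitivity framework \cite{LS,FL} samples each term according to the largest contribution it can make. The local version in \cite{RMM} takes this maximum over a ball. Up to normalization, it is the following quantity.

\begin{definition}[Local Sensitivity]
The local sensitivity of $f_i$ on a ball $K$ is $\sigma_i=\max_{x\in K}f_i(x)$.
\end{definition}

\subsubsection{Barriers to a General Theory}

\begin{enumerate}
\item \textbf{Assumptions on the summands.} The bounds in \cite{RMM} come from a Taylor expansion of each loss and require a Lipschitz Hessian. They exclude the hinge loss, for example. They also leave open what is being gained from locality alone.
\item \textbf{A factor of $d$.} Sensitivities control the error at one point. To pass to a whole ball, one multiplies the sample size by a VC dimension or by the logarithm of the size of a net. This loss is real: sampling by $\sigma_i$ can need $\Omega(d^2)$ draws where $\tilde O(d)$ suffice (Appendix~\ref{ap:lower}).
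\end{enumerate}

\subsection{Our Approach: Shattering Scores}

Sensitivity asks how large one summand can be. We ask instead how many summands can be switched on and off independently within the ball, and by what margins. The resulting \emph{shattering scores} remove both barriers.

Throughout, $c,C,C_1,\dots$ are positive absolute constants, $\epsilon\in(0,1/2]$, and $\tilde O(X)$ means $X\cdot\mathrm{polylog}(Xd/\epsilon)$. No sample size depends on $n$. We put
\[ L=\frac{C\sqrt{d\ln(2d/\epsilon)}}{\epsilon}. \]

\begin{theorem}[Local Coresets in Any Norm]\label{thm:main}
In the setting of Definition~\ref{def:fs}, let $r>0$, and let $V>0$ satisfy $V\ge M(4r)$. There is a distribution $P$ such that \eqref{eq:goal} holds with probability at least $9/10$ for
\[ m=\tilde O\left(\frac1{\epsilon^2}\Big(1+d^{3/2}\max_{\sqrt d\le t\le L}\frac{M(tr)}{t^2V}\Big)\right). \]
In particular, if $M(tr)\le tV$ for $1\le t\le L$, then $m=\tilde O(d/\epsilon^2)$.
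\end{theorem}

The last hypothesis holds with $V=F(y)+4Gr$ whenever the \emph{sum} is $G$-Lipschitz on $B(Lr,y)$. The summands may be nonsmooth, asymmetric and inhomogeneous. We complement the theorem in three ways.

\medskip
\noindent 1. \emph{Optimality.} For each $p\ge1$, growth $M(tr)\le t^pV$ can force $\Omega_p(d^{(p+1)/2})$ terms, which matches the theorem. Linear growth up to $t=c\sqrt d/\epsilon$ is not enough for nearly linear size. Linear growth up to $t=c\sqrt{d/\ln n}$ does not always allow even one term to be dropped.

\smallskip
\noindent 2. \emph{Euclidean balls.} Here the size is $\tilde O(d/\epsilon^2)$ even under quadratic growth, and $P$ is computed from function values alone. This gives the proximal oracle sought in \cite{RMM} without any smoothness assumption.

\smallskip
\noindent 3. \emph{Global sparsification.} Every sum of $p$-th powers of norms has a sparsifier with $\tilde O_p(d^{(p+1)/2})$ terms at constant accuracy, and some need $\Omega_p(d^{(p+1)/2})$.

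\subsection{Related Work}

Local sensitivity was introduced in \cite{RMM}. Huang et al.\ \cite{HHLFD} build sequences of local coresets for gradient descent from regularity assumptions on each loss. Tukan, Maalouf, and Feldman \cite{TMF} bound sensitivities through L\"owner ellipsoids, as we do in Lemma~\ref{lem:john}, and then pay the VC factor. Alishahi et al.\ \cite{AMOP} give sharp dimension-free sample bounds for regularized linear classification.

The closest results are those of Jambulapati, Lee, Liu, and Sidford. Extending the $\ell_1$ case \cite{BLM,Tal}, they proved that every sum of norms has a sparsifier of size $\tilde O(d/\epsilon^2)$ \cite{JLLS1}. For $p$-th powers with $1<p\le2$, their nearly linear bound assumes that the total norm is $p$-uniformly smooth. We show that this assumption cannot be dropped. Without it, their shift argument leads to size roughly $d^{2-1/p}$, so we claim no novelty for the exponents in our upper bounds for norms at $p=1,2$. For $1<p<2$ the optimal exponent $(p+1)/2$ is strictly smaller than $2-1/p$. In \cite{JLLS2} they obtain nearly linear sparsifiers for losses of linear predictors, under symmetry and growth conditions on every summand. Theorem~\ref{thm:main} needs no such conditions, and to our knowledge it is the first bound of nearly linear size for general convex summands.

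Our proofs use several known tools. These are chaining with sup-norm nets and the dual Sudakov inequality, as in \cite{BLM}, and covering bounds from the fat-shattering dimension \cite{ABCH}. The main lemma is close in spirit to Alon's rank bound for perturbed identity matrices \cite{Alon}. The lower bounds use the polynomial designs of Nisan and Wigderson \cite{NW}.

\subsection{Road Map}

Section~\ref{sec:scores} defines shattering scores and shows that their sum controls the sample size. Section~\ref{sec:bound} bounds this sum by the growth of $F$ and treats Euclidean balls. Section~\ref{sec:apps} derives relative error guarantees, and Section~\ref{sec:lower} gives the lower bounds. The longer proofs are in the appendices.

\section{Shattering Scores as Higher-Order Sensitivities}\label{sec:scores}

From now on $K=B(4r,y)$ and $\sigma_i=\max_K f_i$. Let $\theta_0$ be the largest power of two not exceeding $c\epsilon$, for a small constant $c$.

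\begin{definition}[Shattered Set]\label{def:shatter}
Let $\theta\in(0,1]$. A nonempty set $I\subseteq[n]$ is \emph{$\theta$-shattered with margins} $\gamma_i>0$, $i\in I$, if there are points $x_T\in K$, one for each $T\subseteq I$, and affine functions $\ell_{i,T}\le f_i$, one for each $i\in T$, such that
\[ \ell_{i,T}(y)\ge-\gamma_i/\theta,\qquad \ell_{i,T}(x_T)-\ell_{i,T}(x_U)\ge\gamma_i\quad\text{whenever }i\in T\setminus U. \]
\end{definition}

The second condition says that the terms in $I$ can be raised independently of one another. The first excludes margins that are tiny compared with the steepness of the minorant that witnesses them. A nonempty subset of a shattered set is shattered with the same margins.

\begin{definition}[Shattering Scores]\label{def:scores}
Numbers $s_1,\dots,s_n$ are \emph{shattering scores} if
\begin{enumerate}
\item[(A)] $s_i\ge\sigma_i$ for all $i$, and
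\item[(B)] for each power of two $\theta\in[\theta_0,1]$, every $\theta$-shattered set $I$ with margins $(\gamma_i)$ contains an index $i$ with $s_i\ge\theta|I|\gamma_i$.
\end{enumerate}
\end{definition}

Condition (B) charges for the complexity of a group of terms to that group alone. No further dimension factor is then needed, as we show in Appendix~\ref{ap:sampling}.

\begin{theorem}[Sampling by Shattering Scores]\label{thm:sampling}
Let $s_i$ be shattering scores, let $p_i\propto s_i$, and let $S=\max(1,\sum_is_i/V)$, where $V\ge M(4r)$. If $m\ge CS\epsilon^{-2}\ln^6(3m)$, then \eqref{eq:goal} holds with probability at least $19/20$.
\end{theorem}

\section{Bounding the Scores via the Growth of the Sum}\label{sec:bound}

In this section and Appendices~\ref{ap:sampling}--\ref{ap:euclid} we change coordinates so that $y=0$ and $K$ is the unit ball. We write $M_K(t)=\max_{tK}F$, which is $M(4rt)$ in the original coordinates, and $\bar f_i(x)=\max(f_i(x),f_i(-x))$. We may assume that $F$ does not vanish on all of $K$.

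\subsection{General Norms}

The sensitivities are handled by a standard use of John's theorem.

\begin{lemma}\label{lem:john}
$\sum_i\sigma_i\le3\sqrt d\,M_K(\sqrt d)$.
\end{lemma}

Our main lemma says that shattered sets of every size cost about the same amount. For a large constant $C_1$, let
\[ D=C_1d\ln(2d/\theta_0),\qquad C_2=2^{11},\qquad \Lambda_\theta=C_2\sqrt D/\theta. \]

\begin{lemma}[Main Lemma]\label{lem:key}
Let $\theta\in[\theta_0,1]$ and let $h\ge1$ be an integer. There is a probability vector $\nu^{\theta,h}$ such that every $\theta$-shattered set of size $h$ contains an index $i$ with
\[ \theta h\gamma_i\le\sigma_i+2\theta^2\sqrt D\,M_K(\Lambda_\theta)\,\nu^{\theta,h}_i. \]
If $h\ge D$, the second term may be omitted.
\end{lemma}

The proof, in Appendix~\ref{ap:key}, is by superposition. A shattered set of size $h$ stores $h$ bits in one point of $K$. If the lemma fails, we can pick about $D/h$ such sets and add their points with random signs. Convexity splits the interference between two sets into two parts. One is paid for by the value of $F$ on $\Lambda_\theta K$. The other is at most $1/(\theta\Lambda_\theta)$ times the margin.

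Each bit is read by at most $2^h$ linear functionals. The random signs therefore make the second parts add up to only about $\sqrt{(D/h)\cdot h}\,/(\theta\Lambda_\theta)$ margins. The size $h$ cancels, which is why one radius of order $\sqrt d/\theta$ works in every norm. Most of the $D$ bits can then be read from a single bounded vector in $\R^d$, and this contradicts a volume bound.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta\in[\theta_0,1]$ and $1\le h<D$ range over powers of two, and set
\[ s_i=2\sigma_i+4\sum_{\theta,h}\theta^2\sqrt D\,M_K(\Lambda_\theta)\,\nu_i^{\theta,h}. \]
Condition (A) is clear. For (B), apply Lemma~\ref{lem:key} to a subset of $I$ whose size is a power of two greater than $|I|/2$. Since $\theta^2\sqrt D=C_2^2D^{3/2}/\Lambda_\theta^2$, Lemma~\ref{lem:john} gives
\[ \sum_is_i\le\tilde O(d^{3/2})\max_{\sqrt d\le t\le\Lambda_{\theta_0}}M_K(t)/t^2. \]
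As $4\Lambda_{\theta_0}\le L$, Theorem~\ref{thm:sampling} completes the proof.
\end{proof}

\subsection{Efficient Computation for Euclidean Balls}

Lemma~\ref{lem:key} obtains its distribution from a minimax theorem, and we do not know how to compute it efficiently. For a Euclidean ball, or any ellipsoid, random probing is enough and gives a smaller sample.

\begin{algorithm}[H]
\caption{Sampling by Probing (in coordinates where $K$ is the Euclidean unit ball)}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $k=\lceil C\ln(2nd/\epsilon)\rceil$ independent uniform points $u_1,\dots,u_k$ of $K$.
\STATE Let $\mathcal T$ be the set of powers of two in $[1,C\sqrt d/\theta_0]$.
\STATE For each $i$, set $s_i=\dfrac{C_3D}{k}\displaystyle\sum_{t\in\mathcal T}\sum_{j=1}^k\frac{\bar f_i(tu_j)}{t^2}$.
\STATE \textbf{output} $F^{(P,m)}$ with $p_i\propto s_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Euclidean Local Coresets]\label{thm:euclid}
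Suppose that the norm is Euclidean and $V\ge M(4r)$. Algorithm~\ref{alg} evaluates each $f_i$ at $O(\log^2(nd/\epsilon))$ points. It achieves \eqref{eq:goal} with probability at least $9/10$ for
\[ m=\tilde O\left(\frac1{\epsilon^2}\Big(1+d\max_{1\le t\le L}\frac{M(tr)}{t^2V}\Big)\right). \]
\end{theorem}

The proof is in Appendix~\ref{ap:euclid}. For $f_i(x)=(a_i^Tx)^2$ and $\|x\|^2=x^T(A^TA+\lambda I)x$, the mean of $s_i$ is proportional to the ridge leverage score of $a_i$. The probing scores thus extend the leverage scores used in \cite{RMM} to functions that have no Hessian.

\section{Relative Error Guarantees}\label{sec:apps}

\subsection{Proximal Functions}

Let $F_{\lambda,y}(x)=F(x)+\lambda\|x-y\|_2^2$, with $\lambda>0$ and $F(y)>0$. Its minimizer lies in the Euclidean ball $B(r,y)$ with $r=\sqrt{F(y)/\lambda}$.

\begin{corollary}\label{cor:prox}
Suppose that $F(x)\le2F(y)+\lambda\|x-y\|_2^2$ on $B(CLr,y)$. With $m=\tilde O(d/\epsilon^2)$ and probability at least $9/10$, Algorithm~\ref{alg}, run with accuracy $\epsilon/72$, gives
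\[ F^{(P,m)}(x)+\lambda\|x-y\|_2^2\in(1\pm\epsilon)F_{\lambda,y}(x)\qquad\text{for all }x\in B(r,y). \]
\end{corollary}

\begin{proof}
We have $M(tr)\le(2+t^2)F(y)$ in the relevant range. Theorem~\ref{thm:euclid} with $V=18F(y)$ gives error $\epsilon F(y)/4$. A subgradient $g$ of $F$ at $y$ satisfies $r\|g\|_2\le M(r)-F(y)\le2F(y)$. So with $\rho=\|x-y\|_2/r$ we have $F_{\lambda,y}(x)\ge F(y)((1-2\rho)_++\rho^2)\ge F(y)/4$.
\end{proof}

Minimizing the sampled proximal function over the ball is therefore a multiplicative $O(\epsilon)$-oracle in the sense of \cite{RMM}. The hypothesis holds, for instance, if $F$ is $G$-Lipschitz on the larger ball and $\lambda\ge G^2/(4F(y))$.

\subsection{Sums of Powers of Norms}

For a homogeneous sum, accuracy on one ball implies accuracy everywhere.

\begin{corollary}\label{cor:norms}
Let $p\ge1$ and $F=\sum_iN_i^p$, where $N_1,\dots,N_n$ are seminorms on $\R^d$. There are weights $w_i\ge0$, of which $\tilde O_p\big(d^{(p+1)/2}\epsilon^{-\max(2,p)}\big)$ are nonzero, such that $\sum_iw_iN_i(x)^p\in(1\pm\epsilon)F(x)$ for all $x\in\R^d$.
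\end{corollary}

\begin{proof}
After passing to the quotient by the common kernel, $\|x\|=F(x)^{1/p}$ is a norm. With $y=0$ we have $M(t)=t^p$. Apply Theorem~\ref{thm:main} with $r=1$, $V=4^p$ and accuracy $\epsilon/4^p$. The maximum of $t^{p-2}$ is attained at $t=\sqrt d$ if $p\le2$, and at $t=L$ otherwise. The error is at most $\epsilon$ on $\{F=1\}$, and homogeneity finishes the proof.
\end{proof}

The exponent $(p+1)/2=1+(p-1)/2$ comes directly from the radius $\sqrt d$ in Theorem~\ref{thm:main}.

\section{Lower Bounds}\label{sec:lower}

Our lower bounds apply to every reweighting $\tilde F=\sum_iw_if_i$ with $w_i\ge0$, however it is chosen. They are proved in Appendix~\ref{ap:lower}.

\begin{theorem}[The Size Is Optimal]\label{thm:size}
For every $p\ge1$ and all large $d$, there is a sum $F$ of $p$-th powers of seminorms on $\R^d$ such that every reweighting with $\frac12F\le\tilde F\le\frac32F$ has $\Omega_p(d^{(p+1)/2})$ nonzero weights.
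\end{theorem}

Thus Corollary~\ref{cor:norms}, and with it Theorem~\ref{thm:main}, has the right dependence on $d$ for every $p$. In particular, sums of squared norms need $d^{3/2}$ terms, whereas sums of squared Euclidean norms need only $\tilde O(d)$.

\begin{theorem}[The Radius Is Optimal]\label{thm:radius}
Let $d$ be large, $y=0$ and $r=1$.
\begin{enumerate}
\item[(a)] For $2\le n\le e^{cd}$ there are $n$ hinge losses with $M(t)\le2t$ in a suitable norm, and $M(t)\le2t^2$ in the Euclidean norm, for all $t\le c\sqrt{d/\ln n}$. In either norm, a reweighting with error less than $1$ on the unit ball uses all $n$ terms.
\item[(b)] For $\epsilon\le1/120$ there are a convex sum and a norm with $M(t)\le3t$ for all $t\le\max(4,c\sqrt d/\epsilon)$, such that error $\epsilon V$ on the unit ball, with $V=12$, requires $\Omega(d^{3/2})$ terms.
\end{enumerate}
\end{theorem}

\section{Conclusion}

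Every convex sum has local coresets whose size is governed by the growth of the sum on a ball about $\sqrt d/\epsilon$ times larger. Up to logarithmic factors, neither this ratio nor the dependence of the size on $d$ can be improved.

Two questions remain. The first is whether shattering scores of nearly optimal total can be computed efficiently in a general norm. The second is the exact dependence on $\epsilon$ and on logarithmic factors. We do not claim that the factor $\epsilon^{-p}$ in Corollary~\ref{cor:norms} is necessary for $p>2$.

\appendix
\begin{center}{\LARGE Appendix}\end{center}

We use the following maximal inequality twice. If $\varepsilon$ is a vector of independent uniform signs and $v_1,\dots,v_N$ have Euclidean length at most $b$, then
\begin{equation}\label{eq:max}
\E\max_j|\ip{\varepsilon}{v_j}|\le b\sqrt{2\ln(2N)}.
\end{equation}

\section{Sampling by Shattering Scores}\label{ap:sampling}

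For a class $\mathcal G$ of $[0,1]$-valued functions, let $\mathrm{fat}(\alpha)$ be the largest size of a set $I$ with thresholds $(r_i)_{i\in I}$ such that, for each $T\subseteq I$, some $g\in\mathcal G$ has $g(i)\ge r_i+\alpha$ on $T$ and $g(i)\le r_i-\alpha$ on $I\setminus T$.

\begin{fact}[{\cite{ABCH}; \cite[Theorem 12.8]{AB}}]\label{fact:fat}
For $\theta\le1/2$, the restriction of $\mathcal G$ to any sequence of $m$ points has a sup-norm $\theta$-net whose size has logarithm at most $C(1+\mathrm{fat}(\theta/4))\ln^2(2m/\theta)$.
\end{fact}

We truncate a convex function $f\ge0$ by discarding its steep minorants. For $u>0$ let
\[ f^{[u]}(x)=\max\{\ell(x):\ \ell\text{ affine},\ \ell\le f,\ \ell(0)\ge-u\}. \]
The admissible $\ell$ form a compact set, so the maximum is attained. Clearly $0\le f^{[u]}\le f$, $f^{[u]}(0)=f(0)$, and $f^{[u]}$ is nondecreasing in $u$.

\begin{lemma}\label{lem:trunc}
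If $\max(f(0),f(2x))\le u$, then $f^{[u]}(x)=f(x)\le u$. Otherwise $\max(f^{[u]}(0),f^{[u]}(4x))\ge u$.
\end{lemma}

\begin{proof}
In the first case $f(x)\le u$ by convexity. A supporting affine function $\ell$ at $x$ has $\ell(0)=2\ell(x)-\ell(2x)\ge-u$, so it is admissible.

In the second case we may assume $f(0)\le u<f(2x)$. Let $\ell$ support $f$ at $2x$. If $\ell(0)\ge-u$, then $\ell$ is admissible and $\ell(4x)=2\ell(2x)-\ell(0)\ge u$. Otherwise $\ell'=u\ell/|\ell(0)|$ is a convex combination of $\ell$ and $0$. It is therefore admissible, and $\ell'(4x)=2\ell'(2x)+u\ge u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Scale so that $V=1$. Terms with $s_i=0$ vanish on $K$ and can be deleted. Scaling the scores up preserves (A), (B) and $P$, so we may assume $\sum_is_i=S$. Let $\hat P$ be the empirical distribution of the sample, and write $Pg$ and $\hat Pg$ for means. With $\phi_x(i)=f_i(x)/p_i$, we must bound $\sup_{x\in K/4}|\hat P\phi_x-P\phi_x|$. Put $\mathcal L=\ln(3m)$ and $k_*=\lceil\log_2S\rceil$. Both $k_*+1$ and $\ln(1/\theta_0)$ are $O(\mathcal L)$.

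\medskip\noindent\emph{Step 1: levels.} For $0\le k\le k_*$, $z\in K$ and $x\in K/4$, define
\[ g_{k,z}(i)=\min\Big(1,\frac{f_i^{[2^kp_i]}(z)}{2^kp_i}\Big),\qquad E_{k,x}=\{i:\max(f_i(0),f_i(2x))>2^kp_i\}. \]
By (A), $E_{k_*,x}$ is empty. By Lemma~\ref{lem:trunc}, outside $E_{k,x}$ we have $2^{k'}g_{k',x}=\phi_x$ for all $k'\ge k$. Let $w_{0,x}=g_{0,x}$, $w_{k,x}=g_{k,x}-g_{k-1,x}/2$ for $k\ge1$, and $E_{-1,x}=[n]$. Then
\begin{equation}\label{eq:tele}
\phi_x=\sum_{k=0}^{k_*}2^kw_{k,x},\qquad 0\le w_{k,x}\le\mathbf 1_{E_{k-1,x}}.
\end{equation}

\noindent\emph{Step 2: nets.} Let $\theta\in[2\theta_0,1/2]$ be a power of two. Suppose that $\{g_{k,z}:z\in K\}$ fat-shatters $I$ at scale $\theta/4$ using points $x_T$. Put $u_i=2^kp_i$, and for $i\in T$ let $\ell_{i,T}$ attain $f_i^{[u_i]}(x_T)$. If $i\in T\setminus U$, then $g_{k,x_U}(i)<1$, so
\[ \ell_{i,T}(x_T)-\ell_{i,T}(x_U)\ge f_i^{[u_i]}(x_T)-f_i^{[u_i]}(x_U)\ge\theta u_i/2. \]
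Thus $I$ is $(\theta/2)$-shattered with margins $\theta u_i/2$, and (B) gives $|I|\le4S/(\theta^22^k)$. Since $2^k\le2S$, Fact~\ref{fact:fat} shows that on any $2m$ points the class has a $\theta$-net whose size has logarithm at most
\begin{equation}\label{eq:net}
H_{k,\theta}=CS\mathcal L^2/(\theta^22^k).
\end{equation}

\noindent\emph{Step 3: supports.} Let $A_{k,z}=\{g_{k,z}=1\}$, $A'_{k,z}=\{g_{k,z}\ge1/2\}$, and
\[ Z_k=\sup_{z\in K}\big(\hat P(A_{k,z})-2P(A'_{k,z})\big)_+. \]
By Jensen's inequality, $\E Z_k$ does not decrease if $P$ is replaced by the empirical distribution of an independent sample $i_1',\dots,i_m'$. Take a $1/8$-net on the double sample and threshold its elements at $3/4$. This gives at most $e^{H_{k,1/8}}$ sets of sample positions such that, for each $z$, one of them lies between $A_{k,z}$ and $A'_{k,z}$.

Now swap each pair $(i_j,i'_j)$ independently with probability $1/2$. For a fixed set $Q$ in this family, or for $Q=\emptyset$,
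\[ \E\exp\Big(\tfrac14\sum_j\big(\mathbf 1_Q(i_j)-2\cdot\mathbf 1_Q(i_j')\big)\Big)\le1, \]
because $e^{1/4}+e^{-1/2}<2$. Hence $\E Z_k\le CH_{k,1/8}/m$.

By Lemma~\ref{lem:trunc}, $E_{k,x}\subseteq A_{k,0}\cup A_{k,4x}$. Also $A'_{k,z}\subseteq\{\phi_z\ge2^{k-1}\}$, so $\sum_k2^kP(A'_{k,z})\le4F(z)\le4$. It follows that
\begin{equation}\label{eq:W}
W:=\sup_{x\in K/4}\sum_{k=0}^{k_*}2^k\hat P(E_{k-1,x})\le33+4\sum_k2^kZ_k,\qquad \E W\le33+\frac{CS\mathcal L^3}m\le34.
\end{equation}

\noindent\emph{Step 4: chaining.} By symmetrization, the expected error is at most $2\E\sup_x|R(\phi_x)|$, where $R(g)=\frac1m\sum_j\varepsilon_jg(i_j)$. Condition on the sample and fix $k$. By \eqref{eq:net}, the class $\{w_{k,x}\}$ has a $2\theta$-net of size $e^{CH_{k,\theta}}$. Replace each net element $v$ by $(v-2\theta)_+$. Then each $w=w_{k,x}$ has an approximant $v_\theta$ with
\[ 0\le v_\theta\le w\le v_\theta+4\theta. \]
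For $\theta=1$ take $v_1=0$. Each increment $v_\theta-v_{2\theta}$ is bounded by $8\theta$ in absolute value. By \eqref{eq:tele} and \eqref{eq:W}, it is nonzero in at most $mW2^{-k}$ positions. So \eqref{eq:max} gives
\[ 2^k\,\E_\varepsilon\sup_x|R(v_\theta-v_{2\theta})|\le C2^k\theta\sqrt{\frac{W2^{-k}H_{k,\theta}}m}\le C\mathcal L\sqrt{\frac{WS}m}. \]
There are $O(\mathcal L^2)$ pairs $(k,\theta)$. The remainders $w_{k,x}-v_{2\theta_0}$ are at most $8\theta_0$ and are supported on $E_{k-1,x}$. Summed over $k$ with weights $2^k$, they contribute at most $8\theta_0W$. Taking expectations,
\[ \E\sup_{x\in K/4}|F^{(P,m)}(x)-F(x)|\le C\theta_0+C\mathcal L^3\sqrt{S/m}\le\epsilon/20, \]
by the choice of $\theta_0$ and $m$. Markov's inequality completes the proof.
\end{proof}

\section{Bounding the Scores in General Norms}\label{ap:key}

\begin{proof}[Proof of Lemma~\ref{lem:john}]
By John's theorem \cite{AGM}, in suitable coordinates $K$ lies in the Euclidean unit ball, and there are unit vectors $v_j\in K$ and weights $c_j>0$ with $\sum_jc_jv_jv_j^T=I$ and $\sum_jc_j=d$. For $x\in K$ let $\lambda_j=c_j|\ip x{v_j}|/\sqrt d$. Then $\lambda_j\le c_j/\sqrt d$, and $\sum_j\lambda_j\le1$ by Cauchy--Schwarz. Since $x=\sum_j\lambda_j(\pm\sqrt d\,v_j)$, convexity gives
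\[ \sigma_i\le f_i(0)+d^{-1/2}\sum_jc_j\bar f_i(\sqrt d\,v_j). \]
Now sum over $i$, using $\sum_i\bar f_i(x)\le F(x)+F(-x)$.
\end{proof}

To a $\theta$-shattered set, together with its witnesses, we attach the seminorms
\[ N_i(v)=\gamma_i^{-1}\max_{T\ni i}|\ip{\nabla\ell_{i,T}}v|,\qquad i\in I. \]
Definition~\ref{def:shatter} and the identity $\pm\ip{\nabla\ell}v=\ell(\pm v)-\ell(0)$ give
\begin{align}
N_i(x_T-x_U)&\ge1 &&\text{if }i\in T\triangle U,\label{eq:sep}\\
N_i(v)&\le\frac1t\Big(\frac{\bar f_i(tv)}{\gamma_i}+\frac1\theta\Big)&&\text{for all }v\in\R^d,\ t>0.\label{eq:dom}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $\Lambda=\Lambda_\theta$ and set
\[ k=\lceil D/h\rceil,\qquad \tau=C_2(k-1)M_K(\Lambda)/\Lambda. \]
Then $(k-1)h<D\le kh$. By a \emph{configuration} we mean a $\theta$-shattered set $I$ of size $h$, with its margins and witnesses, such that $\theta h\gamma_i>\sigma_i$ for all $i\in I$. All other shattered sets of size $h$ already satisfy the conclusion. In a configuration, \eqref{eq:dom} with $t=1$ gives
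\begin{equation}\label{eq:own}
N_i(x)\le\theta h+1/\theta\le2h/\theta\qquad(x\in K).
\end{equation}

Fix a finitely supported distribution on configurations, and let $\pi_i=\Pr[i\in I]/h$. This is a probability vector. Call an index $i$ of a configuration \emph{active} if $\gamma_i\ge\tau\pi_i$.

\medskip\noindent\textbf{Claim.} \emph{The expected fraction of active indices is less than $1/2$.}

\medskip Suppose not.

\medskip\noindent\emph{Step 1: superposition.} Draw $k$ independent configurations, with index sets $I_1,\dots,I_k$ and seminorms $N_{j,i}$. The sets may overlap, and we treat the $kh$ pairs $(j,i)$ with $i\in I_j$ as distinct. Draw independent uniform subsets $T_j\subseteq I_j$ and independent signs $\varepsilon_j$. Let $X_j\in K$ be the point that configuration $j$ assigns to $T_j$. Define
\[ Y=\sum_{j=1}^k\varepsilon_jX_j,\qquad \bar N=\frac1{kh}\sum_{(j,i)\text{ active}}N_{j,i},\qquad \Xi=\frac1{kh}\sum_{(j,i)\text{ active}}N_{j,i}(Y-\varepsilon_jX_j). \]
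Thus $\Xi$ is the average interference.

\medskip\noindent\emph{Step 2: $\E\,\Xi\le4/C_2$.} If $k=1$ then $\Xi=0$, so assume $k>1$. Condition on everything but the signs, and fix an active pair $(j,i)$. The seminorm $N_{j,i}$ is the largest absolute value of $2^{h-1}$ linear functionals. By \eqref{eq:dom} with $t=\Lambda$, the value of each one at $X_l$ can be written as $\alpha_l+\beta_l$, where
\[ |\alpha_l|\le\frac1{\theta\Lambda},\qquad|\beta_l|\le\frac{\bar f_i(\Lambda X_l)}{\Lambda\tau\pi_i}. \]
Apply \eqref{eq:max} to the $\alpha$ parts and the triangle inequality to the $\beta$ parts:
\[ \E_\varepsilon N_{j,i}(Y-\varepsilon_jX_j)\le\frac{\sqrt{2(k-1)h}}{\theta\Lambda}+\sum_{l\ne j}\frac{\bar f_i(\Lambda X_l)}{\Lambda\tau\pi_i}. \]
The first term is at most $\sqrt2/C_2$. For $l\ne j$, configuration $j$ is independent of $X_l$, so
\[ \E\Big[\frac1h\sum_{i\in I_j}\frac{\bar f_i(\Lambda X_l)}{\pi_i}\ \Big|\ X_l\Big]\le\sum_{i=1}^n\bar f_i(\Lambda X_l)\le2M_K(\Lambda). \]
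By the choice of $\tau$, the second term contributes at most $2/C_2$ to $\E\,\Xi$.

\medskip\noindent\emph{Step 3: packing.} The number $k'$ of active pairs has mean at least $kh/2$, so $k'\ge kh/4$ with probability at least $1/3$. The mean of $\Xi$ over $\mathbf T=(T_1,\dots,T_k)$ exceeds $16/C_2$ with probability at most $1/4$. We can therefore fix the configurations and signs so that $k'\ge kh/4$ and at least half of all patterns $\mathbf T$ have $\Xi\le32/C_2=1/64$. Call these patterns good.

By Hoeffding's inequality, at most an $e^{-k'/8}$ fraction of all patterns differ from a given one in fewer than $k'/4$ active pairs. Choosing greedily, we find at least $\frac12e^{kh/32}$ good patterns, any two of which differ in at least $kh/16$ active pairs. For two of them, \eqref{eq:sep} and the triangle inequality give
\[ \bar N(Y-Y')\ge\tfrac1{16}-\Xi-\Xi'\ge\tfrac1{32}. \]
By \eqref{eq:own}, each also has $\bar N(Y)\le2h/\theta+\Xi\le3h/\theta$.

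For any seminorm on $\R^d$, a $\delta$-separated subset of a ball of radius $A$ has at most $(1+2A/\delta)^d$ points, by comparison of volumes. Hence
\[ \tfrac12e^{kh/32}\le(200\,kh/\theta_0)^d. \]
This is false for all $kh\ge D=C_1d\ln(2d/\theta_0)$ when $C_1$ is large. The claim follows.

\medskip\noindent\emph{Step 4: minimax.} If $h\ge D$, then $\tau=0$ and every index is active. The claim then shows that no configuration exists, which is the last assertion of the lemma.

Otherwise, for a probability vector $\nu$ and a configuration $\mathcal C$, let
\[ \Phi(\nu,\mathcal C)=\frac1h\sum_{i\in I}\min(1,\tau\nu_i/\gamma_i). \]
This is concave and continuous in $\nu$. By the claim, every finitely supported distribution on configurations has $\E\,\Phi(\pi,\mathcal C)\ge1/2$. So for each finite set of configurations, the minimax theorem gives a $\nu$ with $\Phi(\nu,\mathcal C)\ge1/2$ on that set. By compactness of the simplex, one $\nu$ works for all configurations. Each configuration then has an index with $\gamma_i\le2\tau\nu_i$. Finally,
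\[ 2\theta h\tau\le2\theta C_2DM_K(\Lambda)/\Lambda=2\theta^2\sqrt D\,M_K(\Lambda).\qedhere \]
\end{proof}

\section{Probing Scores for Euclidean Balls}\label{ap:euclid}

Let $u$ be uniform in the Euclidean unit ball $K$, and let $N$ be any seminorm. We use two classical facts \cite{AGM}.

\begin{fact}[Borell's Lemma]\label{fact:borell}
If $\Pr[N(u)\le z]\ge2/3$, then $\E N(u)\le Cz$.
\end{fact}

\begin{fact}[Dual Sudakov Inequality]\label{fact:sud}
If $\mathcal X\subseteq K$ is $\delta$-separated in $N$, then $\ln|\mathcal X|\le Cd\,(\E N(u))^2/\delta^2$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Let $\mu_i(t)$ be a $2/3$-quantile of $\bar f_i(tu)$. Then $\bar f_i(tu)\le\mu_i(t)$ with probability at least $2/3$, and $\bar f_i(tu)\ge\mu_i(t)$ with probability at least $1/3$. By Hoeffding's inequality and a union bound, with probability at least $19/20$ we have $\frac1k\sum_j\bar f_i(tu_j)\ge\mu_i(t)/6$ for all $i$ and all $t\in\mathcal T$. On this event,
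\begin{equation}\label{eq:probe}
s_i\ge C_3D\,\mu_i(t)/(6t^2)\qquad(t\in\mathcal T).
\end{equation}
We check that the $s_i$ are then shattering scores, if $C_3$ is large.

\medskip\noindent\emph{Condition (A).} Let $\ell$ support $f_i$ at $x\in K$, with gradient $a$. Then $f_i(x)\le f_i(0)+\|a\|_2$ and $\ell(0)\ge-\|a\|_2$. Hence $t|\ip au|\le\bar f_i(tu)+\|a\|_2$. Since $\E|\ip au|\ge c\|a\|_2/\sqrt d$, Fact~\ref{fact:borell} gives
\[ c\,t\|a\|_2/\sqrt d\le\mu_i(t)+\|a\|_2. \]
So $\|a\|_2\le\mu_i(t)$ for some $t\in\mathcal T$ of order $\sqrt d$. Also $f_i(0)\le\mu_i(t)$ by convexity. Thus $\sigma_i\le2\mu_i(t)\le s_i$ by \eqref{eq:probe}.

\medskip\noindent\emph{Condition (B).} Let $I$ be $\theta$-shattered, with $|I|=h$. If $h\ge D$, use (A) and the last assertion of Lemma~\ref{lem:key}. Suppose that $h<D$. A greedy choice gives at least $e^{h/8}$ subsets of $I$ with pairwise symmetric differences of size at least $h/4$. By \eqref{eq:sep}, their points are $1/4$-separated in $\frac1h\sum_iN_i$. By Fact~\ref{fact:sud}, some $i\in I$ has $\E N_i(u)\ge c\sqrt{h/d}$. Then \eqref{eq:dom} and Fact~\ref{fact:borell} give, for all $t>0$,
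\[ c_1t\sqrt{h/d}\le\mu_i(t)/\gamma_i+1/\theta. \]
Let $t\in\mathcal T$ be the least power of two with $t\ge1$ and $c_1t\sqrt{h/d}\ge2/\theta$. Then $\gamma_i\le2\mu_i(t)\sqrt{d/h}/(c_1t)$ and $\theta t\sqrt{dh}\le\max(\sqrt{dD},4d/c_1)\le CD$. Therefore
\[ \theta h\gamma_i\le CD\,\mu_i(t)/t^2\le s_i. \]

Finally, $\sum_is_i\le2C_3D\sum_{t\in\mathcal T}M_K(t)/t^2$ always holds, and $4\max\mathcal T\le L$. Theorem~\ref{thm:sampling} completes the proof.
\end{proof}

\section{Lower Bounds}\label{ap:lower}

Let $\beta=1/30$, let $q$ be large, and let $h=\lfloor\beta^2q/3\rfloor$. By Hoeffding's inequality and a union bound, there are vectors $c_T\in\{\pm1\}^q$, one for each $T\subseteq[h]$, with $|\ip{c_T}{c_U}|\le\beta q$ for $T\ne U$. Define seminorms on $\R^q$ by
\[ N_j(x)=\frac1q\max_{T\ni j}|\ip{c_T}x|,\qquad j\in[h]. \]
Then $N_j(x)\le\|x\|_1/q$. Moreover $N_j(c_T)=1$ if $j\in T$, and $N_j(c_T)\le\beta$ otherwise.

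\begin{proof}[Proof of Theorem~\ref{thm:size}]
Choose a prime $q$ with $\sqrt d/3\le q\le\sqrt d$, and identify $q^2$ of the coordinates with $\mathbb F_q^2$. Let $J=\lfloor\beta(q/\lceil p\rceil)^p\rfloor$. Let $B_1,\dots,B_J$ be the graphs of distinct polynomials of degree less than $\lceil p\rceil$. Each has $q$ points, and any two share fewer than $\lceil p\rceil$ points. Put
\[ N_{b,j}(x)=N_j(x|_{B_b}),\qquad F=\sum_{b=1}^J\sum_{j=1}^hN_{b,j}^p. \]
Let $x_{b,T}$ equal $c_T$ on $B_b$ and zero elsewhere. For $b'\ne b$ we have $N_{b',j}(x_{b,T})^p\le(\lceil p\rceil/q)^p\le\beta/J$. Hence
\[ |T|\le F(x_{b,T})\le2h. \]

Let $w_{b,j}$ be the weights of $\tilde F$. Evaluating at $x_{b,[h]}$ shows that $\sum_jw_{b,j}\le3h$ for every $b$. Suppose that for some $b$ the set $T=\{j:w_{b,j}=0\}$ has at least $h/2$ elements. Then
\[ \tilde F(x_{b,T})\le3h\beta^p+3h\beta\le h/5<h/4\le F(x_{b,T})/2, \]
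a contradiction. So at least $Jh/2=\Omega_p(q^{p+1})$ weights are nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
(a) Let $k_0=\lfloor c_1d/\ln n\rfloor$. Normalized random sign vectors give unit vectors $a_1,\dots,a_n$ with two properties. By Hoeffding's inequality, $|\ip{a_i}{a_j}|\le\eta:=C\sqrt{\ln n/d}\le1/2$ for $i\ne j$. By the restricted isometry property \cite{BDDW}, $\sum_{i\in T}\ip{a_i}x^2\le2\|x\|_2^2$ whenever $|T|\le k_0$.

Let $f_i(x)=(2\ip{a_i}x-1)_+$. Then $f_i(a_i)=1$ and $f_j(a_i)=0$ for $j\ne i$. Dropping $f_i$ therefore causes error $1$ at $a_i$.

If $\|x\|_2\le t\le\sqrt{k_0/8}$, then fewer than $k_0$ indices have $\ip{a_i}x>1/2$. Since $2z-1\le z^2$, we get $F(x)\le2t^2$. For the other norm, take as unit ball the convex hull of the points $\pm a_i$ and the Euclidean ball of radius $\eta$. For $t\le1/(2\eta)$ we have $F(\pm ta_i)\le2t$, and $F$ vanishes on the Euclidean ball of radius $t\eta$. So $M(t)\le2t$ by convexity.

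\medskip
(b) Let $\delta=120\epsilon\le1$, and choose a prime $q=\Theta(\sqrt d)$ with $2q^2\le d$. Define $N_{b,j}$ and $x_{b,T}$ as in the previous proof, now using the graphs of all $q^2$ affine functions. Two such graphs share at most one point. On $\R^{q^2}\times\R^{q^2}$, padded with unused coordinates, let
\[ f_{b,j}(z,x)=\tfrac1h\big(2z_b+\delta N_{b,j}(x)-1\big)_+,\qquad v_{b,T}=(e_b,x_{b,T}). \]
The unit ball is the convex hull of the points $\pm v_{b,T}$ and a Euclidean ball so small that $F$ vanishes on its dilate by $q/\delta$. For $t\le q/\delta$, all terms with $b'\ne b$ vanish at $\pm tv_{b,T}$. So $M(t)\le3t$ in this range.

Suppose that $|\tilde F-F|\le12\epsilon=\delta/10$ on the unit ball. Evaluating at $v_{b,\emptyset}$ gives $\frac1h\sum_jw_{b,j}\le1+\beta\delta+\delta/10$. If $T=\{j:w_{b,j}=0\}$ has at least $h/2$ elements, then
\[ \tilde F(v_{b,T})\le(1+\beta\delta+\delta/10)(1+\beta\delta)\le1+\delta/5,\qquad F(v_{b,T})\ge1+\delta/2. \]
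This is a contradiction, so at least $q^2h/2=\Omega(d^{3/2})$ weights are nonzero.
\end{proof}

\paragraph{Sampling by sensitivities is not enough.} On $\R^q\times\R^q$ consider the norm
\[ F(z,x)=\sum_{l=1}^q|z_l|+\frac{\|x\|_1}q+\sum_{j=1}^h\frac{N_j(x)}h \]
as a sum of $q+1+h$ terms, on its own unit ball. Each $|z_l|$ has sensitivity $1$, and the last $h$ terms have total sensitivity at most $1$. So a draw with $p_i\propto\sigma_i$ picks one of the last $h$ terms with probability at most $1/q$.

Suppose that a reweighting has relative error $1/20$ and omits a set $T$ of at least $h/2$ of these terms. Evaluating at $(0,c_{[h]})$ shows that the weights of the last $h$ terms sum to at most $3h$. Hence $\tilde F(0,c_T)-\tilde F(0,c_\emptyset)\le3\beta$, while the same difference for $F$ is at least $1/2-\beta$. This is impossible, since $F\le2$ at both points. Sensitivity sampling therefore needs $\Omega(q^2)$ draws, where Theorem~\ref{thm:main} needs $\tilde O(q)$.

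\end{document}
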